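# Optimal Linearization for FFT-based Gradient Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

FFT-based sparsification flattens a gradient into a vector, transforms it, and drops a fraction $\theta$ of the coefficients. The network does not depend on the order of flattening, but the error does. We determine how small this error can be.

Suppose that $p$ workers share one order of $n$ parameters, and that the gradient noise is continuous, light-tailed and independent across parameters. Then the best order has root-mean-square error $n^{-1/(p\theta)+o(1)}$. In comparison, the smoothness gained from sorting or from a short tour certifies at best $n^{-1/p}$. More generally, workers with drop-out ratios $\theta_i$ can simultaneously reach errors $n^{-a_i}$ if $\sum_i\theta_i a_i<1$, and cannot if the sum exceeds 1. The order is found in polynomial time, needs only a bounded number of padding zeros, and drops frequencies fixed in advance. As $\theta$ approaches $1/2,1/3,\dots$ from below, the same exponent is attained for every bounded input, provided $p\theta>2$.

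## 1 Introduction

In data-parallel training, workers exchange gradients at every iteration, and lossy compression is a common way to shorten the exchange. Wang et al. [1] compress in the frequency domain. They linearize the gradient tensors, apply an FFT, keep the largest coefficients and quantize them. Their analysis controls the error through the drop-out ratio $\theta$.

The first step of this pipeline contains a second free parameter. Any ordering of the network parameters is a valid linearization, as long as all workers agree on it. Direct top-k is indifferent to this choice, while the FFT is not. *How accurate is FFT sparsification under the best linearization?*

Existing reordering methods for transform coding put similar values next to each other [2, 3]. The signal becomes smooth, so its high frequencies become small. The rate obtained in this way is set by the spacing of the values, and its exponent does not improve when more coefficients are kept.

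In this paper, we show that a much smaller error is possible. We group the parameters so that their contributions to the dropped frequencies cancel, to a precision far below the spacing. For one worker and $\theta=1/2$, typical neighboring values are about $1/n$ apart, yet the error can be $n^{-2+o(1)}$.

Our contributions are:

- a lower bound $\prod_i E_i^{\theta_i}\ge c/n$ on the workers' errors $E_i$, valid for all orders at once (Theorem 3.4).
- a polynomial-time construction that attains every tuple of exponents strictly within this bound (Theorem 3.5). This is the main result.
- a guarantee for arbitrary bounded gradients, with no random model (Theorem 3.6).
- one order that serves a whole subspace of gradients, giving vanishing relative error at a fixed $\theta$ (Corollary 3.7).

## 2 Background and Motivation

Worker $i\in\{1,\dots,p\}$ holds a gradient $g_i\in\mathbb R^n$. Parameter $j$ defines the *point*
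$$x_j=(g_1(j),\dots,g_p(j))\in\mathbb R^p.$$
A *layout* appends at most $\log n$ zero points and arranges the resulting $N$ points on $\mathbb Z_N$. Worker $i$ takes the unitary DFT $\hat g_i$ of its coordinate and drops the $\lfloor\theta_iN\rfloor$ coefficients of least modulus. Its error is
$$E_i=\Big(\frac1N\sum_{\xi\text{ dropped}}|\hat g_i(\xi)|^2\Big)^{1/2}.$$
We study sparsification alone and omit the subsequent quantization.

Throughout, $p$ and $\theta_i\in(0,1)$ are fixed and $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and "w.h.p." means with probability tending to 1.

For independent standard normal entries in their original order, the squared Fourier moduli are exponentially distributed, apart from at most two frequencies. The dropped share of the energy tends to $\theta+(1-\theta)\ln(1-\theta)$, about 57% at $\theta=0.85$.

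A smooth layout does better, because
$$\sum_\xi4\sin^2(\pi\xi/N)\,|\hat y(\xi)|^2=\sum_t|y_{t+1}-y_t|^2.$$
Thus the error is at most a constant times the root-mean-square step of the layout. For random points in a $p$-dimensional cube, a typical nearest neighbor is at distance of order $n^{-1/p}$. This argument therefore cannot certify a smaller error.

### 2.1 Challenges in Going Below the Spacing

**Challenge I: Almost no freedom to spare.** There are $n^{n+o(n)}$ layouts. Making $p\theta n$ coefficients of size $\varepsilon$ is an event of probability roughly $\varepsilon^{p\theta n}$. At $\varepsilon=n^{-1/(p\theta)}$ these quantities balance, so a construction can afford very few additional constraints.

**Challenge II: Every point must be placed.** One unit-size defect can cause an error of order $n^{-1/2}$, which exceeds our target when $p\theta<2$. The usual remedy is an absorber, a set that can be arranged with or without certain extra points. However, asking for two unrelated valid arrangements doubles the number of constraints. Our switch in Section 3.2 gets both arrangements from one set of constraints.

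## 3 Methodology

### 3.1 The Layout Framework

We partition the points into blocks of constant length, each with very small coefficients on a fixed set of frequencies. There are four steps.

1. Set aside a small **reservoir**, and build an **absorber** that can take up any half of it (Section 3.2).
2. **Cover** almost all other points by blocks found through collisions (Section 3.1.1).
3. **Complete** each leftover point to a block using the reservoir (Section 3.1.2).
4. Cover more of the reservoir until half remains, and **absorb** that half.

Fix target exponents $a_i>0$ with $\sum_i\theta_i a_i<1$. Let $r\ge4$ be a power of two, and let $d_i$ be the least odd integer greater than $\theta_i r$. Take $r$ large enough that $d_i\le r-2$ and $\sum_i d_i a_i<r-2$. Put
$$\lambda=\frac{r-2}{\sum_i d_i a_i}>1,\qquad \varepsilon_i=n^{-\lambda a_i},\qquad\text{so that}\quad\prod_i\varepsilon_i^{d_i}=n^{-(r-2)}.\tag{1}$$
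The construction also uses a bound $M\ge1$ on all $|x_j|_\infty$ and a constant $\kappa\in(0,1]$. Both are specified in Section 3.4.

#### 3.1.1 Forming blocks from collisions

**Motivation**: an arbitrary set of leftover points need not contain a tuple with small Fourier coefficients. The pigeonhole principle does give tuples with nearly *equal* coefficients, and we arrange for these to cancel.

**Our approach**: let $L$ divide $N$. Given blocks $y_0,\dots,y_{N/L-1}$ indexed by $\mathbb Z_L$, put $y_j(t)$ at position $j+tN/L$. Write $\tilde y_j$ for the unnormalized DFT of a block, and use a superscript $(i)$ for worker $i$. If $\xi\equiv\omega\pmod L$, then
$$\hat g_i(\xi)=N^{-1/2}\sum_j e(-j\xi/N)\,\tilde y_j^{(i)}(\omega).$$
Parseval's identity in $j$ gives
$$\sum_{\xi\equiv\omega\ (\mathrm{mod}\ L)}|\hat g_i(\xi)|^2=\frac1L\sum_j|\tilde y_j^{(i)}(\omega)|^2.\tag{2}$$

Take $L=rh$, where $h$ is a large power of three. As in the prime-factor FFT [4], identify $\mathbb Z_L$ with $\mathbb Z_r\times\mathbb Z_h$. A block then consists of $h$ *strands* $y(\cdot,s)$ of length $r$, and
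$$\tilde y(b,k)=\sum_{s\in\mathbb Z_h}e(-ks/h)\sum_{t\in\mathbb Z_r}y(t,s)\,e(-bt/r).\tag{3}$$

Let $B_i\subset\mathbb Z_r$ consist of the $d_i$ consecutive residues centered at $r/2$. This set is symmetric and omits 0. The *signature* of $u\in(\mathbb R^p)^{\mathbb Z_r}$ is
$$S(u)=\Big(\varepsilon_i^{-1}\sum_t u_t^{(i)}e(-bt/r)\Big)_{1\le i\le p,\ b\in B_i},$$
measured in the Euclidean norm. The map $S$ is linear and vanishes on constant strands. A cyclic shift of $u$ does not change $|S(u)|$.

We next choose a real function $K$ on $\mathbb Z_L$ that has few frequencies and satisfies
$$K(0)=1,\qquad |K(z)|\le\kappa/4\quad(z\ne0).\tag{4}$$
Let $K$ be the average of the real parts of $q=\lceil32\kappa^{-2}\ln(2L)\rceil$ independent uniform characters. For $z\neq0$ each term has mean zero. By Hoeffding's inequality, (4) fails at $z$ with probability at most $2\exp(-q\kappa^2/32)\le1/L$. Hence a suitable $K$ exists, with at most $2q$ frequencies.

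The *mask* of worker $i$ is
$$D_i=\{(b,k):b\in B_i,\ k\ne0,\ \tilde K(b,k)=0\}.$$
We have $|D_i|\ge d_i(h-1)-2q$. Since $d_i>\theta_i r$ and $q=O(\log h)$, we can fix $h$ so that $|D_i|\ge\theta_iL$ for all $i$.

Call a block *good* if $|\tilde y^{(i)}|\le h\varepsilon_i$ on $D_i$ for every $i$. Since $\sum_s e(-ks/h)=0$ for $k\ne0$, equation (3) gives the following rule.

> **Collision rule.** Any $h$ disjoint strands whose signatures lie in one unit ball form a good block.

#### 3.1.2 Completing an arbitrary point

**Motivation**: a leftover point may be an outlier with no similar points nearby. The function $K$ lets us surround it with points near the origin, which are plentiful.

**Our approach**: for $J\subseteq\mathbb Z_r$, a *$J$-tuple* assigns distinct points among $x_1,\dots,x_n$ to the positions in $J$. Other positions count as zero in its signature. Let $J$ be $\mathbb Z_r$ or $\mathbb Z_r\setminus\{0\}$, and let $y\in(\mathbb R^p)^J$ satisfy $|y|_\infty\le R$. An *$R$-imitation* of $y$ is a $J$-tuple $u$ with
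$$|u|_\infty\le2R,\qquad |S(u)-S(y)|\le1.$$
We use the radii $R_1=\kappa M/4$ and $R_2=\kappa M/2$. Lemma 3.3 will supply all the imitations we need, on disjoint sets of points.

Let $|x|_\infty\le M$. The transform of the array $xK$ vanishes on all masks. Its entry at the origin is $x$, and its other entries have size at most $R_1$. Keep $x$, replace the rest of its strand by an $R_1$-imitation, and replace every other strand by an $R_1$-imitation.

By (3), each coefficient in $D_i$ changes by at most $h\varepsilon_i$. We obtain a good block, called a *completion* of $x$. Its other $L-1$ points, the *helpers*, have size at most $R_2$.

### 3.2 Absorbing the Unused Reservoir

**Motivation**: we do not know in advance which reservoir points the completions will use. We need a set that can accommodate whichever ones remain.

**Our approach**: we build this set in three stages.

*Switches.* Let $x,x'$ be points of size at most $R_2$. A switch for them is a set of $L-1$ other points that forms a good block with either one. Consider the progression
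$$y_t=x+\frac tr(x'-x),\qquad 0\le t\le r.$$
The strands $(y_0,\dots,y_{r-1})$ and $(y_1,\dots,y_r)$ differ by a constant, so they have the same signature $\sigma$. Let $(u_1,\dots,u_{r-1})$ be an $R_2$-imitation of $(y_1,\dots,y_{r-1})$, and form the strands
$$(x,u_1,\dots,u_{r-1})\qquad\text{and}\qquad(u_1,\dots,u_{r-1},x').$$
Their differences from the two progression strands are cyclic shifts of each other. Both signatures are therefore within 1 of $\sigma$. Add $h-1$ disjoint $R_2$-imitations of $(y_0,\dots,y_{r-1})$. By the collision rule, these points together with $u_1,\dots,u_{r-1}$ form a switch.

*Selectors.* Given two or three points, called *ports*, a selector is a set of other points that splits into good blocks after any one port is added.

Take disjoint completions of the ports, and let $w_{k,1},\dots,w_{k,L-1}$ be the helpers of port $k$. For every $t$ and every pair of consecutive ports $k,k+1$, take a switch for $w_{k,t},w_{k+1,t}$. The selector consists of all these helpers and switches, so its size is bounded.

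When port $k_0$ is added, use its completion. Give the switch for $w_{k,t},w_{k+1,t}$ the first point if $k<k_0$, and the second otherwise. Every helper is then used exactly once.

*The absorber.* Let the reservoir $Z$ have $2m$ points. Take a sorting network on $2m$ wires with $O(m\log^2m)$ comparators [5]. Represent it by one input node per wire and two nodes per comparator. Both nodes of a comparator have as predecessors the two nodes feeding it. The *outputs* are the last nodes of the $m$ wires that receive the largest values.

Put the points of $Z$ on the inputs, and a new point on every node that is neither an input nor an output. Give each non-input node a selector. Its ports are the points of its two predecessors, and its own point if it has one. Let $A$ consist of the new points and all the selectors. Then $|A|=O(m\log^2m)$, and
$$A\cup Z'\text{ splits into good blocks for every }Z'\subset Z\text{ with }|Z'|=m.\tag{5}$$

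To prove (5), feed the network ones on $Z'$ and zeros elsewhere. The ones trace $m$ node-disjoint paths onto the outputs. At a non-input node on a path, the selector takes the point of the preceding node on that path. At every other non-input node, it takes the node's own point. This uses each point of $Z'$ and each new point exactly once.

### 3.3 Cost Analysis

An imitation can be found by inspecting at most $n^r$ tuples. A collision can be found by grouping tuples according to their signatures and choosing disjoint ones greedily, as the Appendix shows. There are $O(n)$ such searches, so the construction takes $n^{O(r)}$ arithmetic operations.

Describing a layout takes about $n\log_2n$ bits. Sending the dropped coefficients at precisions $n^{-a_i}$ would take about $(\sum_i\theta_i a_i)\,n\log_2n$ bits. Sending a new layout for each set of gradients therefore saves no communication. A saving requires reuse, as in Corollary 3.7.

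### 3.4 Error Analysis

The points need not be identically distributed, and the workers may be correlated.

**Assumption 3.1.** *The points $x_1,\dots,x_n$ are independent and have densities bounded by a constant $C_0\ge1$. W.h.p., $\sum_j|x_j|^2\le C_0n$.*

**Assumption 3.2.** *There is $M=M_n$ with $1\le M\le n^{o(1)}$ such that w.h.p. all $|x_j|_\infty\le M$. For every $\tau>0$ there is $\kappa\in(0,1]$ such that, for large $n$, all the densities are at least $n^{-\tau}$ on $[-\kappa M,\kappa M]^p$.*

Having fixed $r$, set $\tau=1/(4r^3)$ and take the corresponding $\kappa$. Then fix $h$ as in Section 3.1.1. Let $m=\lceil n^{1-1/(2r^2)}\rceil$, and let $Z$ be the first $2m$ points.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the following hold w.h.p.*

*(a) Every set of at least $n^{1-1/r}$ points contains $h$ disjoint strands with signatures in one unit ball.*

*(b) For $R\in\{R_1,R_2\}$ and $J\in\{\mathbb Z_r,\mathbb Z_r\setminus\{0\}\}$, every $y\in(\mathbb R^p)^J$ with $|y|_\infty\le R$ has at least $n^{1-1/(3r^2)}$ disjoint $R$-imitations.*

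*(c) Every such $y$ has at least $n^{1-2/(3r)}$ disjoint $R$-imitations inside $Z$.*

The proof is in the Appendix. We first bound what any layout can do.

**Theorem 3.4.** *Under Assumption 3.1, there is $c_0>0$ such that w.h.p. every layout satisfies*
$$\prod_{i=1}^pE_i^{\theta_i}\ge\frac{c_0}{n}.$$

*Proof.* Work on the event $\sum_j|x_j|^2\le C_0n$, so that $E_i\le\sqrt{C_0}$. Suppose a layout violates the bound. Let $\delta_i$ be the least integer power of two that is at least $\max(E_i,n^{-2/\theta_i})$. For large $n$,
$$\prod_i\delta_i^{\theta_i}\le2^pc_0/n,$$
and there are $O(\log^pn)$ possible tuples $(\delta_i)$.

Fix this tuple, the layout and the dropped sets. The real vectors whose transforms vanish on worker $i$'s dropped set form a subspace of dimension at most $N-\lfloor\theta_iN\rfloor$. By conjugate symmetry, the padded gradient is within $\sqrt{2N}\,\delta_i$ of this subspace. Delete the padding coordinates and enlarge the subspace if necessary. Then $g_i$ is within the same distance of a fixed subspace of $\mathbb R^n$ of codimension $\theta_in+O(\log n)$. Also $\|g_i\|\le\sqrt{C_0n}$.

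A ball of radius $\rho\sqrt n$ in dimension $k\le n$ has volume at most $C^n\rho^k$. Thus $g_i$ lies in a fixed set of volume at most $C^n\delta_i^{\theta_in}$. The joint density of the gradients is at most $C_0^n$, so the fixed configuration has probability at most $(Cc_0/n)^n$.

There are at most $(Cn)^n$ choices of layout, dropped sets and $(\delta_i)$. The total probability is at most $(Cc_0)^n$, with $C$ independent of $c_0$. Choose $c_0<1/C$. ∎

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.2 hold, and let $a_i>0$ satisfy $\sum_i\theta_i a_i<1$. W.h.p., the framework finds in polynomial time a layout with $O(1)$ padding zeros and*
$$E_i\le n^{-a_i}\qquad\text{for all }i.$$
*The same bound holds if worker $i$ drops the fixed set $\{\xi:\xi\bmod L\in D_i\}$. In particular, when all $\theta_i=\theta$, w.h.p.*
$$\min_{\text{layouts}}\ \max_iE_i=n^{-1/(p\theta)+o(1)}.$$

*Proof.* Assume that all $|x_j|_\infty\le M$ and that the conclusions of Lemma 3.3 hold. Pad to the next multiple $N$ of $L$.

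First build $A$, choosing imitations one at a time. At every stage only $O(m\log^2m)=o(n^{1-1/(3r^2)})$ points are reserved or used. By (b), some imitation avoids all of them.

Next apply (a) and the collision rule repeatedly to the points $x_j$ outside $A\cup Z$. This places all but fewer than $n^{1-1/r}$ of them in good blocks.

Complete each remaining point, and each padding zero, with helpers from $Z$. In total this uses $O(n^{1-1/r})=o(n^{1-2/(3r)})$ points, so (c) always provides an unused imitation. More than $m$ points of $Z$ remain.

By (5), $L$ divides $|A|+m$. It also divides $N$ and the number of points already placed. Hence the number of unused points in $Z$ is congruent to $m$ modulo $L$. Since $m\ge n^{1-1/r}$, we can use (a) to remove good blocks from $Z$ until exactly $m$ points remain. Property (5) finishes the partition.

All $N/L$ blocks are good, so (2) gives
$$\frac1N\sum_{\xi\bmod L\in D_i}|\hat g_i(\xi)|^2\le\frac{h^2}{L}\,\varepsilon_i^2\le n^{-2a_i}$$
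for large $n$, because $\lambda>1$. The sum has at least $\theta_iN$ terms, and dropping the smallest coefficients can only reduce the error. The running time was bounded in Section 3.3.

For the last assertion, take all $a_i$ equal and arbitrarily close to $1/(p\theta)$, and combine with Theorem 3.4. ∎

For some drop-out ratios, the same exponent needs no randomness.

**Theorem 3.6.** *Let $\ell\ge2$ be an integer, let all $\theta_i=\theta<1/\ell$, and let $p>2\ell$. For large $n$, every collection of $n$ points in $[-1,1]^p$ has a layout with $E_i\le Cn^{-\ell/p}$ for all $i$, where $C=C(p,\ell,\theta)$.*

As $\theta\uparrow1/\ell$, the exponent $1/(p\theta)$ of the lower bound tends to $\ell/p$.

*Proof.* Choose $h$ coprime to $\ell$ with $(h-1)/(\ell h)\ge\theta$. We claim that any $k\ge\ell h$ points contain $h$ disjoint $\ell$-tuples whose sums agree within $Ck^{-\ell/p}$. The argument adapts Ruzsa's treatment of equal sums with distinct terms [6].

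Put $\delta=\Lambda k^{-\ell/p}$ for a large constant $\Lambda$. The claim is trivial if $\delta>1$. Otherwise, round the points to $\delta z_j$ with $z_j\in\mathbb Z^p$. Let $\rho_t(s)$ count ordered $t$-tuples of indices, with repetition allowed, whose $z_j$ sum to $s$. Set $\phi(w)=\sum_j e(z_j\cdot w)$ and
$$Q_t=\sum_s\rho_t(s)^2=\int_{[0,1]^p}|\phi|^{2t}.$$
Hölder's inequality gives $Q_{\ell-1}\le Q_\ell^{1-1/\ell}$. Let $T(s)$ count the $\ell$-tuples with sum $s$ that repeat an index. Since $\phi(2w)$ and $\phi(w)$ have the same distribution, Hölder's inequality also gives
$$\sum_sT(s)^2\le C\int|\phi(2w)|^2|\phi(w)|^{2\ell-4}\,dw\le CQ_{\ell-1}.$$

Suppose no sum has $h$ disjoint representations by distinct indices. For each $s$, a maximal disjoint family then supplies fewer than $h\ell$ indices meeting every such representation. Hence
$$\rho_\ell(s)\le T(s)+h\ell^2\max_j\rho_{\ell-1}(s-z_j).$$
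Squaring and summing gives $Q_\ell\le CkQ_{\ell-1}$, and so $Q_\ell\le(Ck)^\ell$. But there are at most $(C/\delta)^p$ possible sums, so Cauchy–Schwarz gives $Q_\ell\ge c\Lambda^pk^\ell$. These constants do not depend on $\Lambda$. A large $\Lambda$ gives a contradiction and proves the claim.

Pad to a multiple of $L=\ell h$ and apply the claim repeatedly, using the tuples as strands of length $\ell$. Take the mask $\{0\}\times(\mathbb Z_h\setminus\{0\})$, which has at least $\theta L$ elements. By (3), a block chosen when $k$ points remain has masked coefficients of size $O(k^{-\ell/p})$. By (2) and $p>2\ell$,
$$E_i^2\le\frac CN\sum_{k=1}^Nk^{-2\ell/p}\le Cn^{-2\ell/p}.\qquad∎$$

**Corollary 3.7.** *Suppose Assumptions 3.1 and 3.2 hold, and let $0<a<1/(p\theta)$. W.h.p. there are a layout and a set of at least $\theta N$ frequencies such that the linear map $P$ deleting these frequencies satisfies*
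$$\|v-Pv\|\le n^{-a}\|v\|\qquad\text{for all }v\in\operatorname{span}(g_1,\dots,g_p).$$

*Proof.* Apply Theorem 3.5 with all exponents equal to some $a'\in(a,1/(p\theta))$. The masks coincide. For $v=\sum_i\beta_i g_i$ we get $\|v-Pv\|\le\sqrt{pN}\,n^{-a'}|\beta|$.

To bound $\|v\|$ below, condition on all $|x_j|_\infty\le M$ and group the points into $\lfloor n/p\rfloor$ independent $p\times p$ matrices. If such a matrix has least singular value at most $t$, one row is within $\sqrt p\,t$ of the span of the others. This has probability at most $CM^{p-1}t$. With $t=cM^{1-p}$, w.h.p. at least $n/(4p)$ of the matrices have least singular value above $t$. Therefore $\|v\|\ge n^{1/2-o(1)}|\beta|$ for all $\beta$, and the bound follows from $a'>a$. ∎

## 4 Evaluation

The evaluation is analytical, and we report no training experiments.

### 4.1 Scope of the Theorems

**Verification of assumptions**: let the true gradients be arbitrary with bounded entries, and add Gaussian noise independently across parameters. Allow any covariance between workers with eigenvalues in a fixed compact subset of $(0,\infty)$. Assumption 3.1 holds. With $M=C\sqrt{\log n}$, the densities on $[-\kappa M,\kappa M]^p$ are at least $cn^{-C\kappa^2}$, which gives Assumption 3.2. Laplace noise works with $M=C\log n$. A bounded density with bounded support also works if it is bounded below near the origin.

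Some assumption is needed when $p\theta<2$. A gradient with a single unit entry has a flat spectrum in every layout, and so has error of order $n^{-1/2}$.

**Implications of theorems**: the convergence analysis in [1] assumes that the averaged compressed gradient has relative error at most $\alpha$. Cancellation between workers can violate this. Suppose the gradients stay in a $p$-dimensional subspace as in Corollary 3.7, as they do for a linear model with $p$ Gaussian training examples. Because $P$ is linear, its relative error on the average is at most $n^{-a}$ at every iteration, whatever the cancellation. The fixed mask also removes the need for a status bitmap and permits an ordinary allreduce.

### 4.2 Algorithm Comparisons

The table lists the exponent $a$ in the error $n^{-a+o(1)}$. Larger is better.

| Layout | General | $p=1$, $\theta=0.5$ | $p=1$, $\theta=0.85$ | $p=8$, $\theta=0.5$ | $p=8$, $\theta=0.85$ |
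|---|---|---|---|---|---|
| Original order | $0$ | 0 | 0 | 0 | 0 |
| Best guarantee from step lengths | $\le1/p$ | $\le1$ | $\le1$ | $\le0.125$ | $\le0.125$ |
| Optimal (Theorems 3.4, 3.5) | $1/(p\theta)$ | 2 | 1.176 | 0.25 | 0.147 |

## 5 Related Work

The closest earlier work falls into three groups.

*Reordering and preconditioning*: Ram, Elad and Cohen [2] order image patches along a short path. Ulicny, Krylov and Dahyot [3] reorder network weights before DCT compression. Gupta and Iosevich [7] study how vertex labeling affects the Fourier complexity of a graph. In the opposite direction, recent work constructs sign sequences with asymptotically flat spectra [8], which are the hardest inputs for FFT top-k. Randomized Hadamard transforms [9] make the coefficients of any input approximately Gaussian, while our layout adapts to the data. We know of no earlier sharp rate for Fourier sparsification under reordering.

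*Balancing and noise shaping*: Turner, Meka and Rigollet [10] determine how well signs can balance Gaussian vectors. Our lower bound is a first-moment argument of the same kind. Their efficient algorithm does not attain the optimum, whereas for layouts the optimal exponent can be approached in polynomial time. Sigma-delta quantization [11] also makes a frequency band much more accurate than the spacing of its alphabet. It may reuse each symbol freely, while a layout must use each point once.

*Absorption*: the absorbing method was systematized by Rödl, Ruciński and Szemerédi [12]. Combining small gadgets through a flexible template is due to Montgomery [13], and sorting networks were used for spanning embeddings by Hyde et al. [14]. Müyesser and Pokrovskiy [15] apply absorption to partitions constrained by group equations. The Appendix uses the disjointness estimate of Erdős and Tetali [16]. Our additions are the collision blocks, the completion of outliers and the progression switch, which let these methods reach the first-moment exponent.

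## 6 Conclusion

For noisy gradients, the best shared linearization gives FFT sparsification an error of $n^{-1/(p\theta)+o(1)}$. The accuracy can be divided among the workers in any way with $\sum_i\theta_i a_i<1$.

The results are asymptotic, and the degree of the running time grows as the optimal exponent is approached. Three questions remain open: whether near-linear time suffices, whether the padding can be avoided, and whether Theorem 3.6 extends to the exponent $1/(p\theta)$ for every $\theta$ with $p\theta>2$.

## Appendix: Proof of Lemma 3.3

Condition on all $|x_j|_\infty\le M$. The points remain independent, their densities are at most $2C_0$ for large $n$, and the lower bound in Assumption 3.2 persists.

**Volumes.** For $J\subseteq\mathbb Z_r$, consider the real-linear map
$$V_{i,J}:\mathbb R^J\to\mathbb C^{B_i},\qquad u\mapsto\Big(\sum_{t\in J}u_t\,e(-bt/r)\Big)_{b\in B_i}.$$
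Its image lies in the conjugate-symmetric vectors, a space of real dimension $d_i$. Since $B_i$ is consecutive, any $d_i$ columns of the full matrix form a Vandermonde matrix with distinct nodes, up to nonzero column factors. Thus $V_{i,J}$ has rank $\min(|J|,d_i)$, and its nonzero singular values are constants independent of $n$.

All signatures lie in a product of balls of dimensions $d_i$ and radii $CM/\varepsilon_i$. By (1), this product is covered by a fixed family $\mathcal B$ of $n^{r-2+o(1)}$ unit balls.

If $|J|=j\le r-2$, then $\min(j,d_i)\ge jd_i/(r-2)$. The probability that a given $J$-tuple has its signature in a given ball of radius 3 is therefore at most
$$CM^{pj}\prod_i\varepsilon_i^{\min(j,d_i)}\le n^{-j+o(1)}.\tag{6}$$

**Short tuples rarely collide.** Let $F_j$ be the largest number of $J$-tuples with signatures in one unit ball, over all $J$ of size $j$. We show that $F_{r-2}\le n^{o(1)}$, except with probability smaller than every power of $n$.

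Fix $J$ of size $1\le j\le r-2$, and enlarge a ball of $\mathcal B$ to radius 3. By (6), the expected number of $J$-tuples in it is at most some $\mu=n^{o(1)}$. Disjoint tuples are independent, so the ball contains $k$ disjoint tuples with probability at most $\mu^k/k!$. For $k=\lceil6\mu+\log^2n\rceil$ this is at most $2^{-k}$. A union bound excludes this event for all $J$ and all enlarged balls.

Any unit ball containing a signature lies inside an enlarged ball. A maximal disjoint family of its tuples therefore uses fewer than $jk$ points, and every one of its tuples contains one of these points. Fixing that point and its position leaves a tuple of size $j-1$ with signature in a translated unit ball. Hence $F_j\le j^2kF_{j-1}$. Since $F_0=1$, the bound follows.

Now let $|J|=j\in\{r-1,r\}$. Consider a family of $X$ $J$-tuples from a set $U$, with signatures in one unit ball. A given point belongs to at most $r|U|^{j-r+1}F_{r-2}$ of them: fix its position and, if $j=r$, the point in one more position. Greedy selection thus finds at least
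$$X\,|U|^{-(j-r+1)}\,n^{-o(1)}\tag{7}$$
disjoint tuples. This holds for all $U$ simultaneously.

**Proof of (a).** Let $|U|\ge n^{1-1/r}$. Some ball of $\mathcal B$ contains the signatures of at least $|U|^rn^{-(r-2)-o(1)}$ strands from $U$. By (7), at least
$$|U|^{r-1}n^{-(r-2)-o(1)}\ge n^{1/r-o(1)}$$
of them are disjoint. This exceeds $h$ for large $n$.

**Proof of (b) and (c).** Let $U$ be either all the points or $Z$. Then $|U|\ge n^{1-\gamma}$, with $\gamma=0$ or $\gamma=1/(2r^2)$ respectively. Fix $R$ and $J$, and put $j=|J|$.

Choose $n^{O(1)}$ targets in the cube $|y|_\infty\le R$ so that every target in the cube has signature within $1/2$ of a chosen one. It suffices to imitate each chosen target $y$ with tolerance $1/2$.

For each worker $i$, perturb $y^{(i)}$ by at most $\kappa/8$ inside the kernel of $V_{i,J}$, and by at most $c\varepsilon_i$ orthogonally to it. For small $c$ and large $n$, all resulting arrays $u$ satisfy $|u|_\infty\le2R\le\kappa M$ and $|S(u)-S(y)|\le1/2$. By (1), they form a set of volume at least $cn^{-(r-2)}$.

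Let $X$ count the $R$-imitations of $y$ in $U$ with tolerance $1/2$. Assumption 3.2 gives
$$\mathbb EX\ge c\,|U|^j\,n^{-\tau j}\,n^{-(r-2)}\ge c\,n^{j-r+2-r(\gamma+\tau)}.$$
Let $Y$ be the largest number of disjoint such imitations. Since $X\le n^r$, the event on which (7) fails contributes $o(1)$ to $\mathbb EX$. Using $|U|\le n$ in (7), we obtain
$$\mathbb EY\ge n^{1-r(\gamma+\tau)-o(1)}\ge n^{3/4}.$$

Changing one point changes $Y$ by at most 1. The bounded differences inequality [17] states that such a function of $n$ independent variables satisfies $\Pr(Y\le\mathbb EY-t)\le\exp(-2t^2/n)$. Thus $Y\ge\mathbb EY/2$ except with probability at most $\exp(-\sqrt n/2)$, and a union bound covers all chosen targets.

Finally, $r(\gamma+\tau)$ equals $1/(4r^2)<1/(3r^2)$ when $U$ is the whole set. It equals $1/(2r)+1/(4r^2)<2/(3r)$ when $U=Z$. These give (b) and (c). ∎
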